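# Arbitrary-order Gaussian process prediction at linear cost for well-spaced sensor networks with repeated noisy position fixes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the posterior predictive mean and variance of a Gaussian process with squared-exponential covariance when each of $q$ sensors records $r$ noisy pairs of position and field value, $n=qr$ pairs in all. For fixed $q$, Jadaliha et al. approximate these statistics with stated error $O(n^{-3/2})$ at cost $O(n^3)$. We assume independent Gaussian position uncertainty and a minimum spacing between the estimated positions, and we measure error in root mean square over readings drawn from the model. For every $\beta\ge1$, we give a deterministic estimator with error $O(n^{-\beta})$ and cost $O(n)$, uniformly over $q\le n/(\log n)^{C\beta}$. Once $r$ exceeds a constant, so that $q$ may be proportional to $n$, any accuracy $\varepsilon$ is attainable. After one pass over the data, the cost is then quasi-polynomial in $1/\varepsilon$ and independent of $q$. Both results rest on a locality theorem: for such $r$, discarding the sensors farther than $R$ from the target changes the exact Bayesian prediction by $O(\exp(-cR/\sqrt{\log R}))$, although the posterior need not be log-concave.**

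## I. Introduction

A sensor network that maps a physical field rarely knows exactly where its readings were taken. Gaussian process regression must then be averaged over the posterior distribution of all sensor positions. With $q$ sensors in $\mathbb R^d$, this is an integral in $dq$ dimensions with no closed form.

Several methods replace this integral by a simpler predictor, such as the best linear one [2] or a linearized noisy-input model [3]. Cervone and Pillai [4] sample the exact posterior and point out that it can be multimodal. Offen [5] recently gave a rigorous treatment of the noisy-input model, and expanded the exact moments to first order in the input variance for a fixed set of observations.

Jadaliha, Xu, Choi, Johnson and Li [1] proposed that each sensor repeat its measurements, and applied the fully exponential Laplace method [6]. Their main result [1, Theorem 5] is a three-point estimator with stated error $O(n^{-3/2})$ and cost $O(n^3)$, where $n$ counts all measurements. A variant has error $O(n^{-2})$ and cost $O(n^4)$. The number of sensors is fixed in both statements.

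In fixed dimension, adaptive quadrature is now known to reach any polynomial order [7]. The remaining difficulty is the size of the network. With $r=n/q$ repetitions per sensor, the posterior concentrates at a rate governed by $r$. The expansion of Katsevich [8] then needs $q^2\ll r$. That of Katsevich and Katsevich [9] approaches the concentration threshold $q\ll r$, that is, $q=o(\sqrt n)$.

Locality offers a way past this threshold. Cui, Liu and Tong [10] obtain dimension-free bounds for marginals under a locality condition, which they verify for classes of strongly log-concave distributions. The present posterior is not in those classes (Remark 5). Nor is locality automatic, since conditioning on noisy observations can destroy the mixing of a random field [11]. Zhang and Gopalakrishnan [12] prove a locality result for local Gibbs spin systems under weak noise. Here the positions and readings are unbounded, and the likelihood couples all sensors through an inverse matrix that becomes ill-conditioned when sensors nearly collide.

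We prove three results for the squared-exponential covariance, independent Gaussian position uncertainty and well-spaced sensors (Assumption 3). Errors are in root mean square (RMS) under the model, and no constant depends on $q$.

1. If $r$ exceeds a constant $r_0$, the sensors within distance $R$ of the target determine the predictive mean and variance up to $C\exp(-cR/\sqrt{\log(e+R)})$ (Theorem 6). No uniform bound decays faster than exponentially.
2. If $r\ge r_0$, any accuracy $\varepsilon$ can be reached at a cost quasi-polynomial in $1/\varepsilon$, after one pass over the data (Theorem 15).
3. For every $\beta\ge1$, error $O(n^{-\beta})$ is reached at total cost $O(n)$ whenever $q\le n/(\log n)^{C\beta}$ (Corollary 16).

The estimators need neither a posterior mode nor derivatives.

The proof borrows several devices. We factor the likelihood as Vecchia does [13], and bound inverse matrices by the conjugation of Combes and Thomas [14]. We use two copies of the system and percolation, as von Dreifus, Klein and Perez do for disordered spins [15], with auxiliary links of Edwards–Sokal type [16] and a cluster swap as in [17]. Bad configurations are controlled by the fact that a posterior draw has the prior law once the data are averaged out, often called the Nishimori identity [18].

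Section II collects two preliminary lemmas, and Section III states the problem. Section IV proves locality, Section V treats the local integrals, and Section VI combines them into error and cost bounds.

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_s$ for the $L^s$ norm of a random variable. The letters $c,C$ denote positive constants that depend only on $d$ and the parameter $\kappa$ of Assumption 3. They may change from line to line, and a power $L^C$ with $L\ge2$ may absorb constant factors. Cost counts real arithmetic operations, comparisons and elementary function evaluations. We put
$$\phi(t)=t/\sqrt{\log(e+t)}.$$
This function is increasing, and it is subadditive because $\phi(t)/t$ decreases.

## II. Preliminaries

### A. Gaussian Process Regression

After rescaling, let $f$ be a centered Gaussian process on $\mathbb R^d$ with covariance $\mathcal K(x-x')$, where $\mathcal K(z)=e^{-\|z\|^2/2}$. Sensors at $\mathbf x=(x_1,\dots,x_q)$ report $y_j=f(x_j)+w_j$, with independent noises $w_j\sim\mathcal N(0,\tau_j^2)$. The target is $y_\star=f(x_\star)$.

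Put $K_{ij}(\mathbf x)=\mathcal K(x_i-x_j)$, $k_j=\mathcal K(x_j-x_\star)$, $T=\mathrm{diag}(\tau_j^2)$ and $A(\mathbf x)=K(\mathbf x)+T$. Given the positions and the readings in a set $B$, the target is Gaussian with mean and variance
$$\mu_B=k_B^TA_B^{-1}\mathbf y_B,\qquad v_B=1-k_B^TA_B^{-1}k_B\in[0,1].\tag{1}$$
For empty $B$ these equal $0$ and $1$.

Distant readings have little effect on (1). It will be important that the decay rate depends only logarithmically on the conditioning.

**Lemma 1:** Let $B$ contain at most $N$ sensors at arbitrary positions, with $N\ge1$, $A_B\succeq\alpha I$ and $0<\alpha\le1$. Let $B'\subset B$, and suppose that $\|x_i-x_\star\|\ge t$ for $i\in B\setminus B'$. Put
$$\theta=(2\log(24N/\alpha))^{-1/2},\qquad \eta=14(N/\alpha)^3e^{-\theta t}.$$
Then $|\mu_B-\mu_{B'}|\le\eta\|\mathbf y_B\|$ and $|v_B-v_{B'}|\le\eta$.

*Proof:* Write $A=A_B$. Fix $u\in\mathbb R^d$ with $\|u\|=\theta<1$, and let $D=\mathrm{diag}(e^{u\cdot x_i})$. For $\omega\sim\mathcal N(0,I_d)$ we have $\mathcal K(z)=\mathbb E\cos(\omega\cdot z)$. Completing the square gives
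$$\mathcal K(z)\cosh(u\cdot z)=e^{\theta^2/2}\,\mathbb E[\cos(u\cdot\omega)\cos(\omega\cdot z)].$$
For a real unit vector $h$, put $S(\omega)=|\sum_jh_je^{\mathrm i\omega\cdot x_j}|^2\le N$. Then
$$h^TDAD^{-1}h=h^TT_Bh+\mathbb E[e^{\theta^2/2}\cos(u\cdot\omega)S(\omega)].$$
The factor multiplying $S$ is at least $1/2$ when $|u\cdot\omega|\le1$, and at least $1/2-3$ otherwise. Hence
$$h^TDAD^{-1}h\ge\tfrac12h^TAh-6Ne^{-1/(2\theta^2)}\ge\alpha/4.$$
It follows that $\|DA^{-1}D^{-1}\|\le4/\alpha$. Choosing $u$ along $x_i-x_j$ gives
$$|(A^{-1})_{ij}|\le(4/\alpha)e^{-\theta\|x_i-x_j\|}.$$

By the triangle inequality and $\theta s-s^2/2\le1/2$, the weights $\zeta=A^{-1}k_B$ satisfy $|\zeta_i|\le(7N/\alpha)e^{-\theta\|x_i-x_\star\|}$. Let $O=B\setminus B'$, and let $\zeta'$ be the weights for $B'$, extended by zero. Then $(\zeta-\zeta')_{B'}=-A_{B'}^{-1}A_{B'O}\zeta_O$, so
$$\|\zeta-\zeta'\|\le(1+N/\alpha)\|\zeta_O\|\le14N^{5/2}\alpha^{-2}e^{-\theta t}.$$
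Both claims follow, since $\|k_B\|\le\sqrt N$. ∎

### B. Symmetric Cubature

We use a fully symmetric interpolatory rule of the kind studied by Genz and Keister [19]. Let $\mathcal Ig$ be the standard Gaussian integral of $g$ over $\mathbb R^m$. Let $\Delta_i$ be the central second difference with step one in coordinate $i$. For $Z\sim\mathcal N(0,1)$, define
$$H_j(t)=\frac1{(2j)!}\prod_{i=0}^{j-1}(t^2-i^2),\qquad \sigma_j=\mathbb EH_j(Z).$$
For an integer $p\ge1$, put
$$Q_pg=\sum_{j_1+\dots+j_m<p}\sigma_{j_1}\cdots\sigma_{j_m}\,(\Delta_1^{j_1}\cdots\Delta_m^{j_m}g)(0).\tag{2}$$

**Lemma 2:** The rule $Q_p$ agrees with $\mathcal I$ on polynomials of degree less than $2p$. When expanded, it has at most $(3(m+1))^p$ terms. Its nodes have norm less than $p$, and its weights have absolute sum at most $(24(m+1))^p$.

*Proof:* The identity $2H_j(t)=\binom{t+j}{2j}+\binom{t+j-1}{2j}$ gives $\Delta H_j=H_{j-1}$ for $j\ge1$. Also $H_0=1$ and $H_j(0)=0$ for $j\ge1$. An even polynomial $g$ of one variable therefore equals $\sum_j\Delta^jg(0)H_j$, so $\mathbb Eg(Z)=\sum_j\sigma_j\Delta^jg(0)$. For odd $g$ both sides vanish.

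On a monomial of total degree less than $2p$, the terms omitted from (2) are zero. The sum thus factors over coordinates, which proves exactness.

For $j\ge1$, Hölder's inequality and $\|Z^2\|_j\le2j$ give $|\sigma_j|\le(3j^2)^j/(2j)!\le6^j$. The operator $\Delta^j$ has $2j+1\le3^j$ coefficients, located in $[-j,j]$, with absolute sum $4^j$. Finally, (2) has at most $(m+1)^p$ multi-indices. ∎

## III. The Problem Statement

In the sampling scheme of [1], sensor $j$ stays at an unknown position $x_j$. It takes $r$ position fixes with Gaussian error covariance $\Sigma_v$, and $r$ readings with noise variance $\sigma_w^2>0$. We give the positions independent Gaussian priors. Given the fixes, they are then independent with
$$x_j\sim\mathcal N(a_j,S_j),\tag{3}$$
where $S_j\preceq\Sigma_v/r$. The average $y_j$ of the readings of sensor $j$ is sufficient, and $\tau_j^2=\sigma_w^2/r$. These summaries take $O(n)$ operations to compute.

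We work with this reduced model and the data $\mathcal D=(a_j,y_j)_{j\le q}$. The matrices $S_j$ are deterministic. The $a_j$ may be constants, which corresponds to conditioning on the fixes, or independent random vectors. Given $\mathbf a$, the positions have the product law (3), denoted by $\nu$. The field and the noises are independent of each other and of $(\mathbf a,\mathbf x)$.

**Assumption 3:** There are known points $b_1,\dots,b_q$, called waypoints, and numbers $\kappa\ge1$ and $r\ge2$ with the following properties.

- **A.1** Every ball of radius one contains at most $\kappa$ waypoints.
- **A.2** $A(\mathbf b)\succeq I/\kappa$, and $1/(\kappa r)\le\tau_j^2\le\kappa$ for all $j$.
- **A.3** $S_j\preceq(\kappa/r)I$ and $\mathbb E\exp(r\|a_j-b_j\|^2/\kappa)\le2$ for all $j$.

It follows that a ball of radius $t\ge1$ contains at most $Ct^d$ waypoints. It also follows that the $x_j$ are independent with
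$$\mathbb P(r\|x_j-b_j\|^2>t)\le Ce^{-ct}.\tag{4}$$

**Remark 4:** In the scheme above, condition on the fixes, take $b_j=a_j$, and suppose that these points are at least $\delta>0$ apart. Then Assumption 3 holds with $\kappa$ depending only on $d,\delta,\sigma_w$ and $\Sigma_v$.

Only the eigenvalue bound needs an argument, and it is classical [20]. Take a nonzero real, even, smooth function $g$ supported in the open ball of radius $\delta/2$. Let $\psi=(t+\nabla^2)(g*g)$, where $\nabla^2$ is the Laplacian and $t$ is so large that $\psi(0)>0$. The Fourier transform $(t-\|\omega\|^2)\hat g(\omega)^2$ is at most a constant times $e^{-\|\omega\|^2/2}$. Therefore
$$\psi(0)\|h\|^2=\sum_{i,j}h_ih_j\psi(b_i-b_j)\le C_{d,\delta}\,h^TK(\mathbf b)h.$$

If instead all $\tau_j^2\ge1/\kappa$, the eigenvalue bound is automatic, and A.1 is the only geometric condition. The true positions are never required to be separated.

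**Remark 5:** The posterior of the positions need not be log-concave, even for large $r$. Take two sensors with fixed readings $y_1\ne y_2$ and $\tau^2=\sigma_w^2/r$. As a function of their distance, the negative log-likelihood has second derivative $-(y_1-y_2)^2/(4\tau^4)+O(\tau^{-2})$ at zero. This is of order $-r^2$, while (3) contributes only $O(r)$ in the scheme above.

Our aim is to compute estimators $\hat\mu,\hat v$ for which
$$\mathrm{Err}(\hat\mu,\hat v)=\|\hat\mu-\mathbb E(y_\star|\mathcal D)\|_2+\|\hat v-\mathrm{Var}(y_\star|\mathcal D)\|_2$$
is small. The comparison is always with the exact posterior of the whole network.

## IV. Locality of the Predictive Statistics

Let $W_R=\{j:\|b_j-x_\star\|\le R\}$ and $\mathcal D_R=(a_j,y_j)_{j\in W_R}$.

**Theorem 6:** Under Assumption 3, there is $r_0=r_0(d,\kappa)$ such that, for all $r\ge r_0$, all $x_\star$ and all $R\ge1$,
$$\mathrm{Err}\big(\mathbb E(y_\star|\mathcal D_R),\mathrm{Var}(y_\star|\mathcal D_R)\big)\le Ce^{-c\phi(R)}.$$

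The proof occupies the rest of this section.

### A. Decomposition of the Likelihood

**Lemma 7:** Let $B$ contain at most $N$ sensors, and suppose that $r\|x_i-b_i\|^2\le\lambda$ on $B$, where $N,\lambda\ge1$. If $r\ge16\kappa^2N^2\lambda$, then $A_B(\mathbf x)\succeq I/(2\kappa)$. In every case, $A_B(\mathbf x)\succeq I/(16\kappa^3N^2\lambda)$.

*Proof:* Since $\mathcal K$ is 1-Lipschitz, $\|A_B(\mathbf x)-A_B(\mathbf b)\|\le2N\sqrt{\lambda/r}$. With A.2 this proves the first claim. If $r<16\kappa^2N^2\lambda$, use $A_B(\mathbf x)\succeq I/(\kappa r)$. ∎

In particular, suppose that $L\ge25$, $|B|\le CL^d$, and $r\|x_i-b_i\|^2\le2L$ on $B$. Then each displacement is at most $\sqrt L$, and Lemma 1 applies with $N/\alpha\le L^C$. For $t=L/2$ and any prediction point, it gives
$$\eta\le L^Ce^{-c\phi(L)},\tag{5}$$
uniformly in $r$.

Number the sensors by increasing $\|b_j-x_\star\|$, so that $W_R$ is an initial segment. For an integer $L\ge0$, let
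$$B_{j,L}=\{j\}\cup\{i<j:\|b_i-b_j\|<L\}.$$
Let $U_{j,L}(\mathbf x)$ be the negative log-density of $y_j$, given $\mathbf x$ and the other readings in $B_{j,L}$. Note that $U_{j,0}$ does not depend on $\mathbf x$.

Fix an integer $L_{\max}$ larger than the diameter of the set of waypoints. A *link* is a pair $\gamma=(j,L)$ with $1\le L\le L_{\max}$. Its potential
$$\Phi_\gamma=U_{j,L}-U_{j,L-1}$$
depends only on the positions and readings in its support $B_\gamma=B_{j,L}$. By the chain rule and telescoping, the laws of $\mathbf x$ given $\mathcal D$ and given $(\mathbf a,\mathbf y_{W_R})$ are, respectively,
$$\pi\propto\exp\Big(-\sum_\gamma\Phi_\gamma\Big)\nu,\qquad \pi'\propto\exp\Big(-\sum_{\gamma=(j,L):\,j\in W_R}\Phi_\gamma\Big)\nu.\tag{6}$$

**Lemma 8:** There is $c_1\in(0,1]$ with the following property. For $M\ge1$, put $\lambda_L=M+c_1\phi(L)$ and
$$G_\gamma=\{\mathbf x:r\|x_i-b_i\|^2\le\lambda_L\text{ for all }i\in B_\gamma\}.$$
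There is $r_1=r_1(M,d,\kappa)$ such that, if $r\ge r_1$ and $y_i^2\le\lambda_L$ on $B_\gamma$, then $\Phi_\gamma$ varies by at most $e^{-\lambda_L}$ over $G_\gamma$.

*Proof:* First let $L\ge\max(M,25)$. Then $\lambda_L\le2L$, whatever $c_1\le1$ is chosen. On $G_\gamma$, each sensor in $B_{j,L}\setminus B_{j,L-1}$ is at distance at least $L-1-2\sqrt L\ge L/2$ from $x_j$.

Both $U_{j,L}$ and $U_{j,L-1}$ have the form
$$\frac{(y_j-\mu)^2}{2V}+\frac12\log(2\pi V),$$
where $\mu$ and $V-\tau_j^2$ are given by (1) with prediction point $x_j$. By Lemma 7, $|\mu|\le L^C$. Also $V\ge L^{-C}$, because $V$ is a Schur complement in a principal submatrix of $A_{B_\gamma}$. Lemma 1 and (5) now give
$$|\Phi_\gamma|\le L^Ce^{-c_2\phi(L)},$$
with $C$ and $c_2$ independent of $M$ and $c_1$. Set $c_1=\min(1,c_2/2)$. Twice this bound is at most $e^{-\lambda_L}$ for all $L$ beyond some $L_0(M,d,\kappa)$.

For $L\le L_0$ and large $r$, Lemma 7 gives $A_{B_\gamma}\succeq I/(2\kappa)$ throughout the convex set $G_\gamma$. The gradient of $\Phi_\gamma$ is then bounded there by a constant depending on $M,d,\kappa$. In the coordinates of $B_\gamma$, the diameter of $G_\gamma$ is at most such a constant times $r^{-1/2}$. Taking $r_1$ large completes the proof. ∎

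### B. Exchanging Two Posterior Samples

Let $\mathbf x$ be the true positions, whose conditional law is $\pi$. Given $\mathcal D$, draw $\mathbf x'\sim\pi'$ independently of $\mathbf x$. Then
$$(\mathbf x',\mathbf a,\mathbf y_{W_R})\ \text{ has the same law as }\ (\mathbf x,\mathbf a,\mathbf y_{W_R}).\tag{7}$$
In particular, the $x_i'$ are unconditionally independent and satisfy (4).

For $\gamma=(j,L)$, put
$$\Psi_\gamma=\Phi_\gamma(\mathbf x)+1_{\{j\in W_R\}}\Phi_\gamma(\mathbf x').$$
Let $\bar\Psi_\gamma$ be its maximum over $G_\gamma\times G_\gamma$, which is a function of the readings alone.

Call $\gamma$ *regular* if $\mathbf x,\mathbf x'\in G_\gamma$ and $y_i^2\le\lambda_L$ on $B_\gamma$. Declare every irregular link *open*. Given $(\mathcal D,\mathbf x,\mathbf x')$, close the regular links independently with probabilities $e^{\Psi_\gamma-\bar\Psi_\gamma}$, and open the rest. If $r\ge r_1$, Lemma 8 shows that a regular link opens with probability at most $2e^{-\lambda_L}$.

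Let $\mathcal C$ be the smallest set of sensors that contains $W_{R/2}$ and contains the support of every open link whose support it meets.

**Lemma 9:** Let $F(\mathbf x)$ be an integrable function of the positions and readings in $W_{R/2}$. Then
$$\mathbb E(F|\mathcal D)-\mathbb E(F|\mathcal D_R)=\mathbb E\big[(F(\mathbf x)-F(\mathbf x'))1_{\{\mathcal C\not\subset W_R\}}\,\big|\,\mathcal D\big].$$

*Proof:* The $a_j$ outside $W_R$ are independent of the variables inside it. The left side therefore equals $\mathbb E[F(\mathbf x)-F(\mathbf x')|\mathcal D]$.

Fix $\mathcal D$ and a configuration of open links for which $\mathcal C\subset W_R$. Let $\chi_\gamma$ be the indicator that $\gamma$ is regular. By (6), the joint density of $(\mathbf x,\mathbf x')$ and this configuration, relative to $\nu\otimes\nu$, is proportional to
$$\prod_{\gamma\text{ closed}}e^{-\bar\Psi_\gamma}\chi_\gamma\prod_{\gamma\text{ open}}\big(e^{-\Psi_\gamma}-e^{-\bar\Psi_\gamma}\chi_\gamma\big).$$

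Exchange $x_i$ and $x_i'$ for all $i\in\mathcal C$. This preserves $\nu\otimes\nu$ and every $\chi_\gamma$. The support of an open link is either disjoint from $\mathcal C$ or contained in it. In the first case $\Psi_\gamma$ is unaffected. In the second case $j\in W_R$, so $\Psi_\gamma$ is symmetric in the two samples.

The exchange thus preserves the density and reverses the sign of $F(\mathbf x)-F(\mathbf x')$. Hence this configuration contributes zero. ∎

**Lemma 10:** There are $M$ and $r_0$, depending only on $d$ and $\kappa$, such that $\mathbb P(\mathcal C\not\subset W_R)\le Ce^{-c\phi(R)}$ for $r\ge r_0$ and $R\ge1$.

*Proof:* Take $r_0=\max(r_1,4(M+1))$, with $M$ to be chosen at the end. Until then no constant depends on $M$. Attach to $\gamma=(j,L)$ the closed ball $V_\gamma$ with center $b_j$ and radius $2L$, and write $L_\gamma=L$ and $\lambda_\gamma=\lambda_L$.

*Step 1: disjoint links.* Give each open link the first of the following types that applies:

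1. $\mathbf x\notin G_\gamma$;
2. $\mathbf x'\notin G_\gamma$;
3. $y_i^2>\lambda_\gamma$ for some $i\in B_\gamma$;
4. $\gamma$ is regular.

We claim that, for a fixed family $\mathcal F$ of links with disjoint balls and a fixed type,
$$\mathbb P(\text{all links of }\mathcal F\text{ are open with that type})\le\prod_{\gamma\in\mathcal F}CL_\gamma^de^{-c\lambda_\gamma}.\tag{8}$$
The supports are disjoint, so for types 1 and 2 this follows from independence, (4) and (7). For type 4 it follows from the conditional independence of the openings.

For type 3, take a union bound over the choice of a sensor $i_\gamma\in B_\gamma$ with a large reading, one for each link. Since type 1 does not apply,
$$\|x_{i_\gamma}-b_{i_\gamma}\|\le\sqrt{\lambda_\gamma/r}\le L_\gamma/2.$$
The ball of radius $1/2$ about $x_{i_\gamma}$ thus lies in $V_\gamma$, and the chosen positions are at least one apart. Given any such $\mathbf x$, the chosen readings form a centered Gaussian vector whose covariance has row sums at most a constant $C_*$. Hence
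$$\mathbb E\Big[\exp\Big(\sum_\gamma y_{i_\gamma}^2/(4C_*)\Big)\,\Big|\,\mathbf x\Big]\le2^{|\mathcal F|/2}.$$
Markov's inequality gives (8).

*Step 2: chains.* If $\mathcal C\not\subset W_R$, there is a sequence of open links $\gamma_1,\dots,\gamma_s$ with three properties. The first ball meets $\{z:\|z-x_\star\|\le R/2\}$, consecutive balls meet, and the last ball is not contained in $\{z:\|z-x_\star\|\le R\}$. In a shortest such sequence, nonconsecutive balls are disjoint. Adding diameters gives $\sum_tL_{\gamma_t}\ge R/8$. By subadditivity,
$$\Lambda:=\sum_t\lambda_{\gamma_t}\ge c_1\phi(R)/8.$$

Fix a sequence with these geometric properties, and suppose that it is open. Divide its links into eight classes by type and by the parity of $t$. Each class has disjoint balls, and some class carries at least $\Lambda/8$ of the sum. By (8) and a union bound over subfamilies and types, the sequence is open with probability at most
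$$4\cdot2^se^{-c\Lambda/8}\prod_tCL_{\gamma_t}^d.$$

For given lengths $L_1,\dots,L_s$, A.1 allows at most $CR^dL_1^d$ first links and $CL_t^dL_{t+1}^d$ choices at each later step. Summing over all sequences gives
$$\mathbb P(\mathcal C\not\subset W_R)\le R^de^{-cc_1\phi(R)/128}\sum_{s\ge1}\Big(\sum_{L\ge1}CL^{3d}e^{-c\lambda_L/16}\Big)^s.$$
The inner sum is a finite constant times $e^{-cM/16}$. Choose $M$ so that it is at most $1/2$, and absorb $R^d$ into the exponential. ∎

### C. Predictive Mean and Variance

*Proof of Theorem 6:* We may assume $R\ge50$, since the error is always bounded by a constant. Write $\mu_t,v_t$ for (1) with $B=W_t$, evaluated at the true positions, and $\mu_\infty,v_\infty$ for the whole network.

For $t\ge25$, (4) shows that $r\|x_i-b_i\|^2\le2t$ on $W_{t+1}$ except with probability $Ct^de^{-ct}$. Thus (5) gives $\mathbb E(v_t-v_{t+1})\le Ce^{-c\phi(t)}$. Summing over $t=R/2,R/2+1,\dots$, we find that $\Gamma=v_{R/2}-v_\infty\in[0,1]$ satisfies $\mathbb E\Gamma\le Ce^{-c\phi(R)}$.

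Put $F_1=\mu_{R/2}$ and $F_2=v_{R/2}+\mu_{R/2}^2$. Define $F_1^\infty$ and $F_2^\infty$ in the same way from $\mu_\infty$ and $v_\infty$. These four variables are conditional moments of $y_\star$, so their $L^8$ norms are bounded. Given $\mathbf x$, the difference $\mu_\infty-\mu_{R/2}$ is centered Gaussian with variance $\Gamma$. Hölder's inequality therefore gives
$$\|F_s^\infty-F_s\|_4\le C(\mathbb E\Gamma)^{1/8},\qquad s=1,2.$$

Since $F_s^\infty=\mathbb E(y_\star^s|\mathbf x,\mathcal D)$, the tower property and Lemmas 9 and 10 yield
$$\begin{aligned}\|\mathbb E(y_\star^s|\mathcal D)-\mathbb E(y_\star^s|\mathcal D_R)\|_4&\le2\|F_s^\infty-F_s\|_4+2\|F_s\|_8\,\mathbb P(\mathcal C\not\subset W_R)^{1/8}\\&\le Ce^{-c\phi(R)}.\end{aligned}$$
Here (7) shows that $F_s(\mathbf x')$ and $F_s(\mathbf x)$ have the same norm. One more use of Hölder's inequality bounds the difference of the squared means in $L^2$, and hence that of the variances. ∎

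**Remark 11:** The exponent in Theorem 6 is optimal up to its logarithmic factor. Place sensors exactly at the integers $|j|\le J$ on a line, with $\tau_j=1$ and $x_\star=0$. Assumption 3 holds with $\kappa=3$ and any $r\ge2$. An estimator that ignores sensor $j$ is independent of its noise, so its RMS error is at least the absolute value of the $j$th weight in (1).

As $J\to\infty$, these weights converge to the Fourier coefficients of $g/(g+1)$, where $g(\omega)=\sum_je^{-j^2/2+\mathrm ij\omega}$. The nonzero real function $h(t)=g(\pi+\mathrm it)$ satisfies $h(t+1)=-e^{t+1/2}h(t)$, so it takes the value $-1$. Thus $g/(g+1)$ is not entire. Its coefficients therefore exceed $e^{-C|j|}$ in absolute value for infinitely many $j$.

## V. Approximation of the Local Integrals

Let $W=W_R$ contain $N\ge1$ sensors, and put $m=dN$. For $j\in W$, write $x_j=a_j+S_j^{1/2}\xi_j$ with $\xi\sim\mathcal N(0,I_m)$. Let $g_0(\xi)$ be the likelihood of $\mathbf y_W$ at $\mathbf x$, divided by its value at $\mathbf a$. Put $g_1=\mu_Wg_0$ and $g_2=(v_W+\mu_W^2)g_0$. Then
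$$\mathbb E(y_\star^s|\mathcal D_R)=\mathcal Ig_s/\mathcal Ig_0,\qquad s=1,2.$$
A cubature rule $Q$ gives the estimators
$$\hat\mu=\frac{Qg_1}{Qg_0},\qquad\hat v=\frac{Qg_2}{Qg_0}-\hat\mu^2.\tag{9}$$
Each node requires one ordinary regression, at cost $O(N^3)$.

### A. High-Order Rule

The next bound is deterministic, and its dependence on all parameters is tracked.

**Theorem 12:** Assume the bounds on $\tau_j$ and $S_j$ in Assumption 3, and suppose that $A_W(\mathbf a)\succeq I/(2\kappa)$. For an integer $p\ge1$, put $P=2pN(1+\|\mathbf y_W\|)$. There is $C_1=C_1(d,\kappa)$ such that, if $r\ge P^{C_1}$, the estimators (9) with $Q=Q_p$ satisfy
$$|\hat\mu-\mathbb E(y_\star|\mathcal D_R)|+|\hat v-\mathrm{Var}(y_\star|\mathcal D_R)|\le(P^{C_1}/r)^p.$$

*Proof:* The function $\mathcal K(z)=\exp(-\frac12\sum_iz_i^2)$ is entire, with bounded gradient on $\|\mathrm{Im}\,z\|\le2$. Let $\rho=\sqrt r\,P^{-C_2}$ with $C_2$ large. For complex $\xi$ with $\|\xi\|\le\rho$,
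$$\|A_W(\mathbf x)-A_W(\mathbf a)\|\le CNP^{-C_2}.$$
Expand the inverse and the log-determinant in power series about $A_W(\mathbf a)$. For a suitable fixed $C_2$, we get $\|A_W(\mathbf x)^{-1}\|\le4\kappa$, and both $\mathbf y_W^TA_W^{-1}\mathbf y_W$ and $\log\det A_W$ stay within one of their values at $\mathbf a$. On this ball, each $g_s$ is therefore holomorphic and bounded by $P^C$. At its real points, $g_0\ge1/e$.

Let $T_s$ be the Taylor polynomial of $g_s$ at zero, of degree $2p-1$. By Cauchy's estimate on complex lines, the homogeneous Taylor term of degree $j$ is at most $P^C(\|\xi\|/\rho)^j$ in absolute value. Sum the terms with $j\ge2p$ when $\|\xi\|\le\rho/2$, and those with $j<2p$ otherwise. For all real $\xi$ this gives
$$|g_s(\xi)-T_s(\xi)|\le P^C(2\|\xi\|/\rho)^{2p}+|g_s(\xi)|1_{\{\|\xi\|>\rho/2\}}.\tag{10}$$

At real points, $A_W(\mathbf x)\succeq I/(\kappa r)$. Hadamard's inequality gives $\det A_W(\mathbf a)\le(1+\kappa)^N$. Thus
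$$g_0\le((1+\kappa)\kappa r)^{N/2}e^{\kappa\|\mathbf y_W\|^2},\qquad|\mu_W|\le\kappa r\sqrt N\|\mathbf y_W\|,$$
and so $|g_s|\le\exp(P^C\log r)$ everywhere. The set $\{\|\xi\|>\rho/2\}$ has Gaussian measure at most $2^{m/2}e^{-\rho^2/16}$.

If $r\ge P^{C_1}$ with $C_1$ large, then $\rho^2/16\ge\sqrt r\ge m+(P^C+p)\log r$ and $\rho/2\ge p$. The last term of (10) then has integral at most $r^{-p}$ and vanishes at the nodes. Lemma 2 and $\mathbb E\|\xi\|^{2p}\le(m+2p)^p$ give
$$\begin{aligned}|\mathcal Ig_s-Q_pg_s|&\le P^C(2/\rho)^{2p}\big[(m+2p)^p+(24(m+1)p^2)^p\big]+r^{-p}\\&\le(P^C/r)^p,\end{aligned}$$
with $C$ independent of $C_1$.

The same estimates give $|\mathcal Ig_s|\le P^C$ and $\mathcal Ig_0\ge1/4$. For large $C_1$ we also have $Q_pg_0\ge1/8$. Forming the ratios and the square in (9) multiplies the error by at most $P^C$. Enlarging $C_1$ finishes the proof. ∎

**Remark 13:** For fixed $q$, take $W$ to be the whole network. In the setting of Remark 4, Theorem 12 gives error $O(n^{-p})$ at cost $O(n)$, uniformly over bounded readings. Already $p=2$ gives $O(n^{-2})$, from $2dq+1$ regressions. This special case is close to [7] and [5, Proposition 1]. For growing networks we need the polynomial dependence of $P$ on $N$ and $p$.

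### B. Grid Rule

When $r$ is too small for Theorem 12, a Riemann sum suffices. Let $\ell\ge2$ and $\varepsilon=e^{-\ell}$. Divide $[-\ell,\ell]^m$ into $\lceil\varepsilon^{-2}\rceil^m$ equal cubes. Let $Q^{\rm grid}$ have their centers $\xi$ as nodes, with weights $e^{-\|\xi\|^2/2}$.

**Lemma 14:** Suppose that Assumption 3 holds and $N,r\le\ell^C$. On the event $\max_{j\in W}|y_j|\le\ell$, the estimators (9) with $Q=Q^{\rm grid}$ differ from $\mathbb E(y_\star|\mathcal D_R)$ and $\mathrm{Var}(y_\star|\mathcal D_R)$ by at most $C\varepsilon$ in $L^2$.

*Proof:* We have $A_W(\mathbf x)\succeq\ell^{-C}I$ for every real $\mathbf x$. On the stated event, $\mu_W$, $v_W+\mu_W^2$ and their gradients in $\xi$ are therefore bounded by $\ell^C$. On $[-\ell,\ell]^m$, so is the gradient of $\log g_0-\|\xi\|^2/2$.

Rounding $\xi$ to the center of its cube changes these three functions by at most $\ell^C\varepsilon^2$, a quantity bounded by a constant. Each ratio $Q^{\rm grid}g_s/Q^{\rm grid}g_0$ is thus within $\ell^C\varepsilon^2$ of the corresponding posterior moment conditioned on $\xi\in[-\ell,\ell]^m$.

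Removing this conditioning changes the moment by at most $\ell^CU$, where $U=\mathbb P(\xi\notin[-\ell,\ell]^m|\mathcal D_R)$. Now $\mathbb EU^2\le\mathbb EU\le2me^{-\ell^2/2}$. Both errors are therefore at most $\ell^C(\varepsilon^2+e^{-\ell^2/4})\le C\varepsilon$ in $L^2$. ∎

## VI. Error and Complexity Analysis

We can now state the main result.

**Theorem 15:** Suppose that Assumption 3 holds with $r\ge r_0$, and let $\ell=\log(1/\varepsilon)\ge2$. For every $q$ and $x_\star$, there are deterministic estimators with $\mathrm{Err}\le C\varepsilon$ that use at most $C\ell^d(\log\ell)^{d/2}$ sensors. Once these sensors have been selected, the cost is at most

- (a) $\ell^{C(1+\ell/\log r)}$, if $r\ge\ell^{C_0}$, where $C_0=C_0(d,\kappa)$;
- (b) $\exp(C\ell^{d+2})$, for every $r\ge r_0$.

*Proof:* Take $R=C\ell\sqrt{\log\ell}$, with $C$ so large that the error in Theorem 6 is $O(\varepsilon)$. Then $N=|W_R|\le C\ell^d(\log\ell)^{d/2}$. It remains to approximate the moments given $\mathcal D_R$. If $W_R$ is empty, the output $(0,1)$ does so exactly.

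Let $\mathcal G$ be the event that $|y_j|\le\ell$ and $r\|a_j-b_j\|^2\le\ell^2$ for all $j\in W_R$. Each $y_j$ has law $\mathcal N(0,1+\tau_j^2)$. With A.3 this gives $\mathbb P(\mathcal G^c)\le CNe^{-c\ell^2}\le C\varepsilon^4$. On $\mathcal G^c$, output $(0,1)$. By Hölder's inequality, this contributes at most $C\varepsilon$ to the error.

Suppose that $r\ge\ell^{C_0}$. On $\mathcal G$, use $Q_p$ with $p=\lceil2\ell/\log r\rceil\le4\ell$. Then $P\le\ell^C$, with $C$ independent of $C_0$. Choose $C_0$ so large that $r\ge P^{2C_1}$ and $r\ge16\kappa^2N^2\ell^2$. Lemma 7, applied at $\mathbf a$, gives $A_{W_R}(\mathbf a)\succeq I/(2\kappa)$. Theorem 12 then bounds the error by $r^{-p/2}\le\varepsilon$.

By Lemma 2, the cost, including that of the weights, is at most $(3(m+1))^p$ times a polynomial in $N$ and $p$. This is at most $\ell^{Cp}$, which proves (a), and also (b) in this case.

If $r<\ell^{C_0}$, use $Q^{\rm grid}$ on $\mathcal G$ and apply Lemma 14. The cost is at most $\ell^C\lceil\varepsilon^{-2}\rceil^{dN}\le\exp(C\ell^{d+2})$. ∎

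**Corollary 16:** Suppose that Assumption 3 holds, $r\ge r_0$ and $n=qr\ge16$. There is $C_3=C_3(d,\kappa)$ such that the following errors are attained at total cost $O(n)$, including the reduction of the raw data.

- (a) If $r\ge(\log n)^{C_3}$, then $\mathrm{Err}\le Cn^{-c\log r/\log\log n}$.
- (b) If $\beta\ge1$ and $q\le n/(\log n)^{C_3\beta}$, then $\mathrm{Err}\le Cn^{-\beta}$.
- (c) In every case, $\mathrm{Err}\le C\exp(-c(\log n)^{1/(d+2)})$.

*Proof:* Averaging the measurements and selecting $W_R$ cost $O(n)$. Whenever the value of $\ell$ chosen below is less than $2$, the output $(0,1)$ suffices.

For (a), take $\ell=c\log n\log r/\log\log n$ with $c\le1$. Then $\ell\le\log^2n$, so $r\ge\ell^{C_0}$ if $C_3\ge2C_0$. The cost in Theorem 15(a) is at most $(\log n)^{2C}n^{2Cc}$, which is $O(n)$ for small $c$.

Part (b) follows from (a) when also $C_3\ge1/c$. For (c), take $\ell=c(\log n)^{1/(d+2)}$ with $c$ small in Theorem 15(b). ∎

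Table I compares these bounds with the rates stated in [1]. The last three rows refer to the setting of Remark 4.

**TABLE I. Error and cost of the predictive mean estimators**

| Estimator | Number of sensors | Error | Cost |
|---|---|---|---|
| Three-point Laplace [1] | fixed | $O(n^{-3/2})$ | $O(n^3)$ |
| Laplace with third derivatives [1] | fixed | $O(n^{-2})$ | $O(n^4)$ |
| Remark 13 | fixed | $O(n^{-p})$, any $p$, bounded readings | $O(n)$ |
| Corollary 16(b) | $q\le n/(\log n)^{C_3\beta}$ | $O(n^{-\beta})$, any $\beta\ge1$, RMS | $O(n)$ |
| Theorem 15(b) | $q\le n/r_0$ | $O(\varepsilon)$, RMS | $O(n)+\exp(C\log^{d+2}(1/\varepsilon))$ |

## VII. Conclusion

For well-spaced sensors with sufficiently small independent position uncertainty, the exact Bayesian prediction under the squared-exponential covariance is local, uniformly in the size of the network. A symmetric cubature rule on the nearby sensors then reaches any polynomial order at linear cost, with only polylogarithmically many repetitions per sensor.

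For growing networks, our guarantees are averages under the model and do not cover every possible set of readings. With a constant number of repetitions, we prove only a quasi-polynomial cost in $1/\varepsilon$, and leave open whether polynomial cost is possible. We have not evaluated the constants numerically, and they deteriorate as the sensor spacing shrinks.
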